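# A Second Moment Proof of ε-Optimality for Learned Priority Assignment in a Two Class M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two classes of jobs, with Poisson arrivals and exponential service times of different unknown means, share one server. Meybodi and Lakshmivarahan's theorem says that their reward-inaction algorithm, run without overhead delay and with a small enough step length, gives priority in the limit to the faster class with probability arbitrarily close to one. We give a short, self-contained proof from the mean and variance of a single step. It uses no test function, stopping time or martingale convergence theorem. It also covers a point passed over in the original argument: the advantage of the faster class has no deterministic positive lower bound.

## 1. INTRODUCTION

When two classes of jobs compete for a server, the classical way to reduce mean waiting time is to favour the class with the shorter mean service time. If the means are unknown, the server has to learn which class that is.

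Formally, jobs of class $i=1,2$ arrive in a Poisson stream of rate $\lambda_i>0$. The $j$th job of class $i$ needs a service time $y^{(i)}(j)$, exponential with mean $1/\mu_i$. The two streams and all the service times are independent. There is one nonpreemptive server, and each class has an unlimited first come first served queue.

**(A1)** The parameters are unknown to the server, and the classes are numbered so that $1/\mu_1<1/\mu_2$.

Varshavskii, Meleshina and Tsetlin [2] studied this problem by simulating fixed structure automata. Meybodi and Lakshmivarahan [1] introduced the algorithm and the theorem considered here. Their proof follows the exponential method of Norman [3]. A convexity argument produces an exponent for which an exponential of the choice probability is a supermartingale, and this is then normalised and passed to the limit. The general theory of Oyarzun and Ruf [4] also uses exponential supermartingales. For constant reward probabilities, Lamberton, Pagès and Tarrès [5, Theorem 2] have a different proof, which estimates two derivatives of the solution of a Poisson equation.

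Our proof replaces these constructions by one observation. The probability of choosing class 1 drifts upward from $1/2$ and cannot exceed $1$, so its total expected drift is at most $1/2$. For step length $\theta$, the variance of each step is of order $\theta$ times its drift. The noise accumulated *over all time* therefore has variance of order $\theta$. Yet the algorithm can fail only if this noise carries it down by $1/2$.

Section 2 states the algorithm and the theorem, and Section 3 gives the proof. Section 4 credits the closest earlier arguments and compares them with this one.

## 2. THE LEARNING ALGORITHM AND STATEMENT OF THE RESULT

Suppose that $k=k_1+k_2$ jobs have been served, $k_i$ of them from class $i$. The dynamic threshold is

$$T(k)=\tfrac12\,[S_1(k_1)+S_2(k_2)],\qquad S_i(n)=\frac1n\sum_{j=1}^n y^{(i)}(j),\qquad S_i(0)=0 .$$

### Short and Long Services

Call the $(k+1)$th service *short* if it lasts at most $T(k)$. Given the past, a job of class $i$ has a short service with probability

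$$d_i(k)=1-e^{-\mu_iT(k)} .$$

By (A1), the *gap* $g_k=d_1(k)-d_2(k)$ is nonnegative.

### The Algorithm

Fix a step length $0<\theta<1$. The server keeps a probability vector $p(k)=(p_1(k),p_2(k))$, with $p(0)=(\frac12,\frac12)$. Stage $k$ begins as soon as $k$ services are complete and some job is waiting.

**Step 1:** Draw a class $i$ according to $p(k)$. Serve the first job of that class, or of the other class if queue $i$ is empty.

**Step 2:** If both queues were nonempty at the draw and the service was short, put

$$p_i(k+1)=p_i(k)+\theta\,(1-p_i(k)),\qquad p_j(k+1)=(1-\theta)\,p_j(k)\quad (j\ne i).$$

In every other case put $p(k+1)=p(k)$.

**Step 3:** Recompute the threshold and go on to stage $k+1$.

Neither component of $p(k)$ reaches $1$ at a finite stage, so the algorithm runs forever.

**(A2)** Drawing a class, inspecting the queues and updating take no time.

**Theorem 1** (Meybodi and Lakshmivarahan). *Assume (A1) and (A2). For every $\varepsilon>0$ there is a $\theta^*\in(0,1)$ such that, for all $0<\theta<\theta^*$,*

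$$\operatorname{Prob}\Big[\lim_{k\to\infty}p_1(k)=1\Big]\ \ge\ 1-\varepsilon .$$

Thus the server learns the classical priority rule, except on an event of probability at most $\varepsilon$. The queues need not be stable, and the $\theta^*$ obtained below does not depend on the arrival rates.

## 3. PROOF OF THE MAIN RESULT

Let $F_k$ be the history at the beginning of stage $k$. It consists of the arrivals so far, the earlier draws and the $k$ completed service times. Let $I_k=1$ if both queues are then nonempty, and $I_k=0$ otherwise. Put

$$\Delta_k=p_1(k+1)-p_1(k),\qquad w_k=I_k\,p_1(k)\,p_2(k),\qquad D_k=\theta g_kw_k\ \ge 0 .$$

Since $T(0)=0$, we have $p_1(1)=\frac12$ almost surely. From now on $k\ge1$.

**Lemma 1:** *We have*

$$E[\Delta_k\mid F_k]=D_k,\qquad E[\Delta_k^2\mid F_k]\le\theta^2w_k,\qquad E\sum_{k\ge1}D_k\le\tfrac12 .$$

**Proof:** Given $F_k$, and omitting the argument $k$, the step $\Delta_k$ equals $\theta p_2$ with probability $I_kp_1d_1$, equals $-\theta p_1$ with probability $I_kp_2d_2$, and is zero otherwise. Its mean is therefore $\theta w_k(d_1-d_2)$, and its second moment is $\theta^2w_k(p_2d_1+p_1d_2)\le\theta^2w_k$. Summing the means gives $E\sum_{k<n}D_k=E[p_1(n)]-\frac12\le\frac12$. Now let $n\to\infty$. ∎

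The next lemma supplies the two facts needed about the queues.

**Lemma 2:** *(a) There is a random variable $G>0$, whose distribution does not depend on $\theta$, such that almost surely $g_k\ge G$ for all $k\ge1$.*

*(b) Almost surely $I_k=1$ for infinitely many $k$.*

**Proof:** (a) Let $L$ and $U$ be the infimum and supremum of the averages $S_i(n)$ over $i=1,2$ and $n\ge1$. These averages are positive and tend to $1/\mu_i$ by the strong law of large numbers. Hence $0<L\le U<\infty$ almost surely. Whatever the order of service, $L/2\le T(k)\le U$ for $k\ge1$. So we may take

$$G=\min_{L/2\le t\le U}\big(e^{-\mu_2t}-e^{-\mu_1t}\big).$$

This is positive by (A1), and it is a function of the two sequences of service times alone.

(b) If both classes have an arrival during the service at stage $k$, then $I_{k+1}=1$. Given $F_k$, this happens with probability at least

$$\delta=\min_{i}E\Big[\big(1-e^{-\lambda_1y^{(i)}(1)}\big)\big(1-e^{-\lambda_2y^{(i)}(1)}\big)\Big]>0 .$$

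Hence, for each $k$, $\operatorname{Prob}[I_{k+1}=\dots=I_{k+n}=0]\le(1-\delta)^n\to0$. ∎

**Corollary 1:** *Almost surely $p_1(k)$ tends to $0$ or to $1$.*

**Proof:** By Lemmas 1 and 2(a), $\theta G\sum w_k\le\sum D_k<\infty$ almost surely. So $p_1(k)p_2(k)\to0$ along the infinitely many stages with $I_k=1$. The other stages leave $p$ unchanged, so $p_1(k)p_2(k)\to0$ along all stages. Eventually, then, $p_1(k)$ is always at distance less than $(1-\theta)/2$ from $0$ or from $1$. Since $|\Delta_k|\le\theta$, it can no longer change sides, and it converges. ∎

**Proof of Theorem 1:** Fix $a>0$, and add up the noise from the stages whose gap is at least $a$:

$$N_n=\sum_{k=1}^{n-1}\mathbf 1\{g_k\ge a\}\,(\Delta_k-D_k).$$

The $k$th term is bounded, is $F_{k+1}$-measurable, and has mean zero given $F_k$. The terms are therefore orthogonal, and Lemma 1 gives

$$E[N_n^2]\ \le\ E\sum_{k<n}\mathbf 1\{g_k\ge a\}\,\theta^2w_k\ \le\ \frac{\theta}{a}\,E\sum_{k<n}D_k\ \le\ \frac{\theta}{2a}. \tag{1}$$

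Let $B$ be the event that $G\ge a$ and $p_1(k)\to0$. On $B$ every indicator equals $1$, so

$$N_n=p_1(n)-\tfrac12-\sum_{k<n}D_k\ \le\ p_1(n)-\tfrac12\ \longrightarrow\ -\tfrac12 .$$

Thus $\liminf N_n^2\ge\frac14$ on $B$. By Fatou's lemma and (1), $\operatorname{Prob}[B]\le2\theta/a$. Corollary 1 now gives

$$\operatorname{Prob}\Big[\lim_{k\to\infty}p_1(k)=1\Big]\ \ge\ 1-\operatorname{Prob}[G<a]-\frac{2\theta}{a}. \tag{2}$$

We may assume $\varepsilon<1$. By Lemma 2(a), we can choose $a\in(0,1)$, independently of $\theta$, with $\operatorname{Prob}[G<a]\le\varepsilon/2$. Then (2) proves the theorem with $\theta^*=a\varepsilon/4$. ∎

## 4. DISCUSSION

1. The ingredients of Lemma 1 are known. The drift identity appears in [1, Lemma 1], its summation in [5, Proposition 2], and the variance estimate in Lamberton and Pagès [6, Proposition 1]. Second moment bounds on the probability of a zero limit are used for decreasing step lengths in [5] and in the proof of [6, Proposition 5]. Noise is compared with drift, through the martingale law of large numbers, in [6, Proposition 2] and by Tarrès and Vandekerkhove [7], who also use Doob's inequality to keep the algorithm away from $0$. The contribution here is to notice that, for a constant step, the bound on the total drift already gives (1), and that (1) suffices.

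2. Lemma 2 is not an extra cost of our method, since the exponential method needs such facts as well. In [1] the exponent is chosen from $\sup_k d_2(k)/d_1(k)$ and then treated as a constant, although this supremum is random. In fact no constant $x>0$ makes $e^{-xp_1(k)/\theta}$ an $(F_k)$-supermartingale. On $\{I_1=1\}$,
$$E\big[e^{-x\Delta_1/\theta}\mid F_1\big]-1=\tfrac12\big(1-e^{-x/2}\big)\big(e^{x/2}d_2(1)-d_1(1)\big),$$
and this is positive whenever the first service is long enough. That argument can be repaired with Lemma 2(a) and a stopping time. In our proof the indicator in $N_n$ is enough. Both proofs need Lemma 2(b) to exclude a limit strictly between $0$ and $1$.

3. Suppose instead that the reward probabilities are constants $d_1>d_2$, that every stage allows an update, and that $p_1$ starts at $\frac12$. The second moment in Lemma 1 is then at most $\theta^2d_1w_k$, and the same proof bounds the failure probability by $2\theta d_1/(d_1-d_2)$. For this starting point, that is the bound of [5, Theorem 2] without its factor $(1-\theta)^{-2}$. The exponential method gives a faster rate as $\theta\to0$ in this setting, but Theorem 1 asserts no rate.

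4. The exponential form of the service times is inessential. The proof applies to positive service times with finite means and continuous distribution functions satisfying $H_1(t)>H_2(t)$ for all $t>0$. One takes $d_i(k)=H_i(T(k))$ and defines $G$ as the minimum of $H_1-H_2$ on $[L/2,U]$.

## REFERENCES

[1] M. R. Meybodi and S. Lakshmivarahan. "A Learning Approach to Priority Assignment in a Two Class M/M/1 Queueing System with Unknown Parameters." 1983. Also School of EECS Technical Report, University of Oklahoma, January 1983.

[2] V. I. Varshavskii, M. V. Meleshina and M. L. Tsetlin. "Priority Organization in Queueing Systems Using a Model of Collective Behavior." Problems of Information Transmission, Volume 4, 1968.

[3] M. F. Norman. "On the Linear Model with Two Absorbing Barriers." Journal of Mathematical Psychology, Volume 5, 1968, pp. 225–241.

[4] C. Oyarzun and J. Ruf. "Convergence in Models with Bounded Expected Relative Hazard Rates." Journal of Economic Theory, Volume 154, 2014, pp. 229–244.

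[5] D. Lamberton, G. Pagès and P. Tarrès. "When Can the Two-Armed Bandit Algorithm Be Trusted?" Annals of Applied Probability, Volume 14, 2004, pp. 1424–1454.

[6] D. Lamberton and G. Pagès. "How Fast Is the Bandit?" arXiv:math/0510351, 2005.

[7] P. Tarrès and P. Vandekerkhove. "On Ergodic Two-Armed Bandits." Annals of Applied Probability, Volume 22, 2012, pp. 457–476.
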